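\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{corr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{xmpl}[thrm]{Example}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\tf}[1]{\mathsf{#1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\atms}{\mathit{atms}}
\newcommand{\unkn}{\mathit{unkn}}
\newcommand{\fa}{\mathit{fa}}
\newcommand{\rd}{\mathit{rd}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\id}{\mathit{id}}
\newcommand{\aeq}{\approx_\alpha}
\newcommand{\conv}{\leftrightarrow}
\newcommand{\st}{\mathbin{\triangleright}}

\title{Nominal algebra equality by rewriting, without closed axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

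\begin{document}
\maketitle

\begin{abstract}
Closed nominal rewriting is known to be sound and complete for nominal
algebra when every axiom is closed. We remove this hypothesis in two ways.
First, we extend closed rewriting to \emph{anchored} rewriting, which is sound
and complete for every theory and, for each fixed rule, recognises a redex in
linear time. The cost in the rule is single-exponential in one parameter, which
is optimal under the Exponential Time Hypothesis. Second, closed rewriting itself
is sound and complete for every theory, once the axioms are translated to a larger
signature and the two terms are placed in a wrapper. We characterise the theories
that need no wrapper. Throughout, rewriting is modulo $\alpha$-equivalence, atoms
not mentioned in the query count as fresh, and unknowns carry explicit lists of
the atoms on which they may depend.
\end{abstract}

\section{Introduction}

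Equations between expressions with binders often mention particular names.
Nominal terms~\cite{UPG04} express such equations directly: names are
\emph{atoms}, and schematic variables are \emph{unknowns}, whose instantiation
may capture atoms. For instance, here are two laws of the $\lambda$-calculus
and a test for distinct names:
\[
\begin{array}{lrl}
(\beta_\#) & a\#X\vdash & \tf{app}(\tf{lam}([a]X),Y)\to X\\
(\beta_{\id}) & \vdash & \tf{app}(\tf{lam}([a]X),a)\to X\\
(\mathit{neq}) & \vdash & \tf{neq}(a,b)\to\tf{true}.
\end{array}
\]
The first rule is \emph{closed}: we can replace its atom by a new one and apply
it by nominal matching, for which there are fast algorithms~\cite{CF10}. The
other two are not closed. To use them we must discover which atoms of the term
play the roles of $a$ and $b$. This problem, \emph{equivariant matching}, is
NP-hard~\cite{Che04}.

Fern\'andez and Gabbay proved that closed rewriting is sound and complete for
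nominal algebra~\cite{GM09} if all the axioms are
closed~\cite[Theorem~5.19]{FG10}. Later work on translations to higher-order
rewriting~\cite{DF15} and on unification by narrowing~\cite{FNS25} keeps this
restriction. It excludes natural theories; $(\beta_{\id})$, for example, belongs
to the axiomatisation of the $\lambda$-calculus in~\cite{GM10}.

For arbitrary theories, rewriting is known to be complete if it may use fresh
atoms and arbitrary permutations of the rules~\cite[Theorem~4.4]{FG10}. Fiore
and Hur prove a similar result for their synthetic nominal rewriting~\cite{FH11}.
These results leave the search for a permutation unrestricted. Trying all images
of the atoms of a rule takes polynomial time, but the degree grows with the rule.
There are general procedures for equivariant unification~\cite{Che10,AK16};
Cheney's is exponential, and he also gives a polynomial algorithm for
swapping-free matching. We know of no earlier bound for arbitrary rules whose
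degree in the size of the term is independent of the rule.

This paper contributes the following.
\begin{itemize}
\item We identify the atoms of a rule that cannot be freshened without losing
instances, its \emph{anchors}. Closed rules are those with no anchors. Freshening
all other atoms gives a rewrite relation that is sound and complete for every
theory (Theorem~\ref{thm.anchored}).

\item We match a left-hand side of size $N$ against a term of size $n$,
permutation included, in time $O(n)+2^kN^{O(1)}$ on a random-access machine
(Theorem~\ref{thm.match}). The size $n$ includes the atom lists of unknowns, so
it is the usual size for ground terms. The parameter $k$ is at most the number
of anchors, and is zero for closed, left-linear and swapping-free rules. Under the
Exponential Time Hypothesis, no method of deciding equality achieves $2^{o(k)}$
times a polynomial, even for one convergent rule (Proposition~\ref{prop.eth}).

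\item We translate any theory into closed rules over a larger signature, so that
$s=t$ is derivable exactly when $W[s]$ and $W[t]$ are convertible by closed
rewriting (Theorem~\ref{thm.wrap}). The wrapper $W$ is built from the atoms of
the query and one new unknown. The translation does not preserve termination.

\item We show that closed rules suffice without a wrapper if and only if the
theory derives an explicit \emph{closure} of each of its axioms
(Theorem~\ref{thm.char}). This is decidable for finite convergent theories.
\end{itemize}

In all these results we rewrite modulo $\alpha$-equivalence in one fixed context,
in which the atoms absent from the query are fresh for every unknown.
Remark~\ref{rmrk.stepwise} compares this with the convention of~\cite{FG10}.

Sections~\ref{sec.syntax} and~\ref{sec.algebra} set up syntax, equality and
rewriting. Section~\ref{sec.anchored} treats anchored rewriting and its cost.
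Section~\ref{sec.closed} treats closed rewriting for arbitrary theories, and
Section~\ref{sec.concl} concludes.

\section{Syntax and $\alpha$-equivalence}
\label{sec.syntax}

\subsection{Terms, permutations and substitutions}

\begin{defn}
Take countably infinite sets of \textbf{atoms} $a,b,c,\dots$ and
\textbf{unknowns} $X,Y,\dots$, and a signature $\Sigma$ of \textbf{term-formers}
with arities. A \textbf{permutation} is a bijection of the atoms that moves
finitely many of them. \textbf{Terms} are given by
\[
t ::= a \mid \pi\cdot X \mid [a]t \mid \tf f(t_1,\dots,t_n).
\]
We write $X$ for $\id\cdot X$, $\equiv$ for syntactic identity, and $\bullet$ for
a fixed term $[a]a$. The sets $\atms(\dots)$ and $\unkn(\dots)$ collect the atoms
and unknowns in a piece of syntax, where a permutation contributes the atoms it
moves. A \textbf{position} $C$ is a term with one hole, and $C[t]$ fills the hole,
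allowing capture. A \textbf{node} is a path from the root of a term.
\end{defn}

\begin{defn}
The term $\pi\cdot t$ is obtained by applying $\pi$ to the atom leaves and
binders of $t$ and replacing each $\rho\cdot X$ by $\pi\rho\cdot X$. The
\textbf{renaming} $t^\pi$ is the same, except that $\rho\cdot X$ becomes
$\pi\rho\pi^{-1}\cdot X$. A \textbf{substitution} $\theta$ maps unknowns to terms,
and $t\theta$ simultaneously replaces each $\rho\cdot X$ by $\rho\cdot\theta(X)$.
\end{defn}

An induction on $t$ gives
\begin{equation}\label{eq.rename}
\pi\cdot(t\theta)\equiv(\pi\cdot t)\theta\equiv t^\pi\sigma,
\qquad\text{where }\sigma(X)\equiv\pi\cdot\theta(X).
\end{equation}

\subsection{Ambient contexts and $\alpha$-equivalence}

\begin{defn}
A \textbf{freshness context} $\Delta$, $\Gamma$ or $\nabla$ is a finite set of
assumptions $a\#X$. An \textbf{ambient context} $\Omega$ assigns a finite set of
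atoms $\Omega_X$ to each unknown $X$. It stands for all the assumptions $a\#X$
with $a\notin\Omega_X$. The ambient context $\Omega(\Delta,s,t)$ is given by
\[
\Omega_X=\{a\in\atms(\Delta,s,t)\mid a\#X\notin\Delta\},
\]
and $\Omega(\Delta,s)$ is defined likewise.
\end{defn}

Fix an ambient context. We display $\pi\cdot X$ as a leaf
$X\langle\pi(c_1),\dots,\pi(c_n)\rangle$, where $c_1,\dots,c_n$ lists $\Omega_X$
in a fixed order. The entries of this leaf are not subterms. Infinite supplies of
fresh atoms come from permissive nominal terms~\cite{DGM10}, and this display
from the translations to higher-order patterns~\cite{LV12,DGM10}.

\begin{defn}\label{def.alpha}
The \textbf{reading} $\rd_t(o,a)$ of an atom $a$ at a node $o$ of $t$ is the node
of the nearest binder $[a]$ strictly above $o$, or $a$ itself if there is none.
It is injective in $a$. We extend maps on atoms to readings by letting them fix
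nodes.

An \textbf{occurrence} of an atom is an atom leaf or an entry of a leaf
$X\langle\dots\rangle$. It is \textbf{free} if its reading is an atom, and
$\fa(t)$ is the set of atoms with a free occurrence in $t$. We write $s\aeq t$ if
$s$ and $t$ are the same tree when atoms are forgotten, and corresponding
occurrences have equal readings.
\end{defn}

This is the de Bruijn description of the usual inductive
relation~\cite[Figure~1]{FG10}. Indeed, under the assumptions $\Omega$ the usual
rules treat $X\langle\dots\rangle$ exactly as a term-former applied to atoms.
They therefore derive ordinary $\alpha$-equivalence of displayed terms, and they
derive $a\#t$ exactly when $a\notin\fa(t)$. Each such derivation uses finitely
many assumptions.

We use the standard properties freely. The relation $\aeq$ is a congruence and is
preserved by permutations. Binders can be renamed to avoid any finite set of
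atoms. Finally, $\pi\cdot t\aeq\pi'\cdot t$ if and only if $\pi$ and $\pi'$ agree
on $\fa(t)$.

\section{Nominal algebra and nominal rewriting}
\label{sec.algebra}

\begin{defn}
An \textbf{equational theory} $\T$ is a set of axioms $\nabla\vdash l=r$, and a
\textbf{rewrite theory} $\R$ is a set of rules $\nabla\vdash l\to r$. There are no
conditions on $\nabla$, $l$ or $r$. We say $\R$ \textbf{presents} $\T$ if it
arises by orienting each axiom in one or both directions.

A \textbf{pattern} is a pair $\nabla\vdash p$. In an ambient context, $u$ is a
\textbf{$\pi$-instance} of it if $u\aeq\pi\cdot(p\theta)$ for some $\theta$ such
that $a\notin\fa(\theta(X))$ whenever $a\#X\in\nabla$. An \textbf{instance} is a
$\pi$-instance for some $\pi$. We regard a rule or axiom as the pattern
$\nabla\vdash(l,r)$, with pairing as a term-former.
\end{defn}

\begin{defn}\label{def.step}
In an ambient context $\Omega$, there is a \textbf{step} from $s$ to $t$ by a rule
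$R$ if
\[
s\aeq C[u]\quad\text{and}\quad t\aeq C[v]
\quad\text{for some position $C$ and instance $(u,v)$ of $R$.}
\]
\textbf{Conversion} $\Omega\vdash_\R s\conv t$ is the least equivalence relation
containing $\aeq$ and the steps by rules of $\R$. \textbf{Nominal algebra
equality} $\Delta\vdash_\T s=t$ means $\Omega(\Delta,s,t)\vdash_\R s\conv t$, for
any $\R$ presenting $\T$.
\end{defn}

Steps are preserved by permutations and by placing both terms in a position.
Renaming a binder above the hole of $C$ only applies a permutation to $(u,v)$. So
we may always take the binders of $C$ to be distinct and outside a given finite
set.

\begin{lemm}\label{lem.inst}
If $\nabla\vdash_\T l=r$ and $\R$ presents $\T$, then $\Omega\vdash_\R u\conv v$
for every ambient context $\Omega$ and every instance $(u,v)$ of
$\nabla\vdash(l,r)$ in $\Omega$.
\end{lemm}
\begin{proof}
It suffices to treat $(u,v)\equiv(l\theta,r\theta)$. Put $A=\atms(\nabla,l,r)$.
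The conversion from $l$ to $r$ rests on finitely many freshness and
$\alpha$-equivalence judgements. These are derivable from $\nabla,\Gamma$ for
some finite $\Gamma$ that mentions no atom of $A$. By~\eqref{eq.rename} we may
rename atoms outside $A$ throughout the conversion. So assume that no atom of
$\Gamma$ is free in $\theta(X)$ for $X\in\unkn(\nabla,l,r)$, and let $\theta$ send
all other unknowns to $\bullet$. Then $\Omega$ derives $a\#\theta(X)$ for every
$a\#X$ in $\nabla,\Gamma$. Such a substitution takes judgements derivable from
$\nabla,\Gamma$ to judgements derivable from $\Omega$
\cite[Lemma~2.13]{FG10}. Hence it takes each step to a step.
\end{proof}

\subsection{Comparison with the literature}

\begin{rmrk}[Nominal algebra]
By finiteness of derivations, $\Delta\vdash_\T s=t$ says that $s$ and $t$ are
convertible by nominal rewriting~\cite{FG07} in $\Delta,\Gamma$, for some $\Gamma$
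whose atoms lie outside $\atms(\Delta,s,t)$. This is derivability in the logic of
Gabbay and Mathijssen~\cite{GM09}, with the uses of their rule for fresh atoms
moved to the end; see \cite[Remark~3.7]{FG10}.
\end{rmrk}

\begin{rmrk}[Lifetime of fresh atoms]\label{rmrk.stepwise}
As printed, Definitions~3.4 and~5.7 of~\cite{FG10} discard the extra freshness
assumptions after every step. In our terms, a step between $s_i$ and $s_{i+1}$
takes place in $\Omega(\Delta,s_i,s_{i+1})$. On terms with unknowns this
\emph{stepwise} convention is strictly weaker, even for closed rules. Take
\[
a\#X\vdash\tf f(X)\to\tf{lam}([a]X),\qquad a\#X\vdash\tf g(X)\to\tf{lam}([a]X).
\]
Then $\vdash\tf f(X)=\tf g(X)$ in nominal algebra. But no step ends at $\tf f(X)$,
and a stepwise reduct $\tf{lam}([b]t)$ of $\tf f(X)$ would have to have
$b\in\Omega_X$ free, which is impossible. We therefore keep one ambient context
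for the whole conversion. Theorem~\ref{thm.anchored} holds under both conventions;
the later results use Definition~\ref{def.step}.
\end{rmrk}

\section{Anchored rewriting and nominal algebra}
\label{sec.anchored}

\subsection{The definition of anchors and anchored rewriting}

Fix a pattern $\nabla\vdash p$ and put $A=\atms(\nabla,p)$. We record how an atom
inside the value of an unknown would be read at each place where the unknown
occurs.

\begin{defn}\label{def.slot}
Let $X$ occur in $p$ as $\rho_1\cdot X,\dots,\rho_m\cdot X$ at the nodes
$o_1,\dots,o_m$, where $m\geq1$. For each atom $c$ with $c\#X\notin\nabla$, the
\textbf{slot} of $X$ at $c$ is
\[
\bigl(\rd_p(o_1,\rho_1(c)),\dots,\rd_p(o_m,\rho_m(c))\bigr).
\]
A tuple of readings is \textbf{plain} if it is $(a,\dots,a)$ for an atom $a$,
\textbf{pinned} if some coordinate is a node, and \textbf{twisted} otherwise.

The \textbf{anchors} of the pattern are the atoms that are free atom leaves of $p$
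or coordinates of non-plain slots. Its \textbf{twist} is the number of atoms that
are coordinates of twisted slots.
\end{defn}

We use two observations repeatedly. Slots of $X$ at different atoms differ in
every coordinate. Also, for $c\notin A$ the slot at $c$ exists and is
$(c,\dots,c)$. In particular all anchors lie in $A$.

\begin{xmpl}
The rule $(\beta_\#)$ has no anchors. In $(\beta_{\id})$ the slot of $X$ at $a$ is
$(o,a)$, where $o$ is the binder, and $a$ is an anchor. In
$b\#X\vdash\tf{app}(\tf{lam}([a]X),b)\to(b\ a)\cdot X$ the atom $b$ is an anchor
and $a$ is not. All three have twist $0$. The pattern
$\vdash\tf f(X,(a\ b)\cdot X)$ has the twisted slots $(a,b)$ and $(b,a)$, and
twist $2$.
\end{xmpl}

\begin{defn}\label{def.anchored}
A step by $R$ is \textbf{anchored} if it can be made with a $\pi$-instance $(u,v)$
such that $\pi(a)\notin\fa(u,v)$ for every $a\in\atms(R)$ that is not an anchor of
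$R$. It is \textbf{closed} if this can be arranged for every $a\in\atms(R)$. We
write $\conv_a$ and $\conv_c$ for the resulting conversions.

Let $\tau$ swap the atoms of $A$ with new atoms. The pattern $\nabla\vdash p$ is
\textbf{closed} if the judgements stating that $p$ is a $\tau$-instance of it are
derivable from $\nabla,\ \tau(A)\#\unkn(\nabla,p)$. A theory is closed if all its
rules or axioms are.
\end{defn}

By~\eqref{eq.rename}, this is closedness in the sense of
\cite[Definition~5.5]{FG10}. In a step we may compose $\pi$ with any permutation
fixing $\fa(u,v)$ pointwise, so atoms sent outside $\fa(u,v)$ can be made as fresh
as we like. A closed step therefore applies a freshened copy of the rule with no
further permutation. This is closed rewriting \cite[Definition~5.7]{FG10}, taken
modulo $\aeq$ in the ambient context.

\subsection{Properties of anchors, soundness and completeness}

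\begin{defn}
A term $u$ \textbf{fits} $p$ if the following hold.
\begin{itemize}
\item[(F1)] Wherever $p$ has a term-former, an abstraction or an atom, $u$ has
respectively the same term-former, an abstraction or an atom.
\item[(F2)] For each $X$ as in Definition~\ref{def.slot}, the subterms $u_i$ of
$u$ at $o_i$ satisfy $u_i\aeq\kappa_i\cdot u_1$ for some permutations $\kappa_i$.
\end{itemize}
The \textbf{threads} of $X$ in $u$ are then the tuples
\[
\bigl(\rd_u(o_1,\kappa_1(y)),\dots,\rd_u(o_m,\kappa_m(y))\bigr)
\qquad(y\in\fa(u_1)).
\]
\end{defn}

Each $\kappa_i$ is determined on $\fa(u_1)$, so threads are well defined.
Different $y$ give different threads, and every atom in a thread is free in $u$.

\begin{lemm}[Matching criterion]\label{lem.crit}
A term $u$ is a $\pi$-instance of $\nabla\vdash p$ if and only if $u$ fits $p$ and:
\begin{itemize}
\item[\textup{(M1)}] $\rd_u(o,b)=\pi(\rd_p(o,a))$ whenever $p$ has the atom $a$
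and $u$ has the atom $b$ at a leaf $o$;
\item[\textup{(M2)}] for each $X$ in $p$, every thread of $X$ in $u$ is the image
under $\pi$ of a slot of $X$.
\end{itemize}
\end{lemm}
\begin{proof}
Let $\theta$ be any substitution and $w\equiv\pi\cdot(p\theta)$. At each node $o$
of $p$ we have $\rd_w(o,\pi(a))=\pi(\rd_p(o,a))$ for all $a$, and the subterm of
$w$ at $o_i$ is $\pi\rho_i\cdot\theta(X)$. We claim that $u\aeq w$ exactly when
(F1) and (M1) hold and, for each $X$ and $i$, some permutation $\lambda_i$
satisfies
\begin{equation}\label{eq.local}
u_i\aeq\lambda_i\cdot\theta(X),\qquad
\rd_u(o_i,\lambda_i(c))=\pi(\rd_p(o_i,\rho_i(c)))
\quad\text{for all }c\in\fa(\theta(X)).
\end{equation}
These conditions give equal trees and equal readings, so they imply $u\aeq w$.
Conversely let $u\aeq w$. Then (F1) and (M1) hold. Below $o_i$, occurrences bound
within the subterm correspond to occurrences bound at the same node. The remaining
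occurrences have equal readings at $o_i$. As reading at a node is injective, they
define a bijection between the free atoms of the two subterms. Extend it to a
permutation and compose with $\pi\rho_i$ to obtain $\lambda_i$. This proves the
claim.

Suppose $u$ is a $\pi$-instance by way of $\theta$. Then~\eqref{eq.local} gives
(F2) with $\kappa_i=\lambda_i\lambda_1^{-1}$. If $c\in\fa(\theta(X))$ then
$c\#X\notin\nabla$, and the thread of $\lambda_1(c)$ is the image of the slot at
$c$. This is (M2).

Conversely, suppose $u$ fits $p$ and satisfies (M1) and (M2). For $y\in\fa(u_1)$
let $\gamma(y)$ be the atom whose slot $\pi$ maps to the thread of $y$. This map is
injective, so it extends to a permutation $\gamma$. Put
$\theta(X)\equiv\gamma\cdot u_1$, and send unknowns not in $p$ to $\bullet$. There
is a slot at every free atom of $\theta(X)$, so $\theta$ respects $\nabla$.
Finally $\lambda_i=\kappa_i\gamma^{-1}$ satisfies~\eqref{eq.local}.
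\end{proof}

\begin{lemm}[Freshening]\label{lem.fresh}
Let $K$ be the set of anchors of $\nabla\vdash p$, and let $u$ be a
$\pi$-instance. If $\pi'$ agrees with $\pi$ on $K$ and maps $A\setminus K$ outside
$\fa(u)$, then $u$ is a $\pi'$-instance.
\end{lemm}
\begin{proof}
Condition (M1), and (M2) for non-plain threads, depend only on the restriction of
$\pi$ to $K$. Let $(y,\dots,y)$ be a plain thread of $X$ and $a=\pi'^{-1}(y)$. We
need $(a,\dots,a)$ to be a slot of $X$. This holds if $a\notin A$. If $a\in A$ then
$a\in K$, because $y\in\fa(u)$. So $\pi(a)=y$, and (M2) for $\pi$ applies.
\end{proof}

The next result shows that the set $K$ in Lemma~\ref{lem.fresh} cannot be reduced.
Its second part recovers the known syntactic test for closedness
\cite[Definition~2.14]{DF15}.

\begin{prop}\label{prop.anchors}
Let $K$ be the set of anchors of $\nabla\vdash p$.
\begin{enumerate}
\item In $\Omega(\nabla,p)$, the term $p$ is an $\id$-instance of $\nabla\vdash p$.
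If it is a $\pi$-instance then $\pi(K)=K\subseteq\fa(p)$.
\item The pattern is closed if and only if $K=\varnothing$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) The identity substitution gives the $\id$-instance. The threads of $X$ in $p$
are its slots at atoms of $A$, and these include all its non-plain slots. So every
anchor is free in $p$, and by (M1) or (M2) it is the image of an anchor. Thus
$K\subseteq\pi(K)$, and equality follows since $K$ is finite.

(2) If the pattern is closed then $K=\tau(K)$ by~(1), so $K=\varnothing$.
If $K=\varnothing$ then $p$ is a $\tau$-instance in $\Omega(\nabla,p)$, by~(1) and
Lemma~\ref{lem.fresh}. In the proof of Lemma~\ref{lem.crit} we have $y\in A$ and
$\gamma(y)\in A\cup\tau(A)$, so $\gamma$ can be chosen to fix all other atoms. An
assumption about an atom absent from a judgement can be dropped
\cite[Lemma~2.11]{FG10}. This leaves only $\nabla$ and
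$\tau(A)\#\unkn(\nabla,p)$.
\end{proof}

\begin{thrm}[Soundness and completeness of anchored rewriting]\label{thm.anchored}
In every ambient context, every step is anchored, and every step by a closed rule
is closed. Hence for any theory $\T$ and any presentation $\R$ of it,
\[
\Delta\vdash_\T s=t\quad\text{if and only if}\quad
\Omega(\Delta,s,t)\vdash_\R s\conv_a t.
\]
If $\R$ is closed then $\conv_a$ is $\conv_c$. The equivalence also holds when
both sides follow the stepwise convention of Remark~\ref{rmrk.stepwise}.
\end{thrm}
\begin{proof}
Given a step made with a $\pi$-instance $(u,v)$ of $R$, choose $\pi'$ that agrees
with $\pi$ on the anchors and sends the other atoms of $R$ to distinct new atoms.
By Lemma~\ref{lem.fresh}, $(u,v)$ is a $\pi'$-instance, so the step is anchored.
A closed rule has no anchors, by Proposition~\ref{prop.anchors}, so its anchored
steps are closed. Since the one-step relations coincide in every ambient context,
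so do the conversions under either convention.
\end{proof}

\subsection{Mechanising equational reasoning}

It remains to find the images of the anchors. We use a random-access machine on
which symbols are integers and tables indexed by atoms have constant access time.
The size of a term to be rewritten is its number of nodes plus the number of
entries in its leaves $X\langle\dots\rangle$. A query is put in this form once, at
a cost of at most $|\atms(\Delta,s,t)|$ entries per leaf. Patterns are given in the
ordinary syntax.

\begin{thrm}[Equivariant matching]\label{thm.match}
Given a pattern $\nabla\vdash p$ of size $N$ and twist $k$, and a term $u$ of size
$n$, one can decide whether $u$ is an instance, and if so compute suitable $\pi$
and $\theta$, in time
\[
O(n)+2^kN^{O(1)}.
\]
The implied constants are absolute.
\end{thrm}
\begin{proof}
\emph{Reading the term.} Traverse $u$ and $p$ together to check (F1), keeping for
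each atom the stack of its enclosing binders. Encode each $u_i$ by its preorder
traversal, omitting the names of binders. In the code, replace an occurrence bound
within $u_i$ by the distance to its binder, and any other occurrence by the rank of
its atom in order of first free appearance. (Codes invariant under renaming are
familiar from parameterized string matching~\cite{Bak96}.) Condition (F2) says that
the codes belonging to one unknown are equal. The $j$-th thread then consists of
the readings of the atoms of rank $j$. The subterms $u_i$ are disjoint, so this
takes time $O(n+N)$.

\emph{Reducing to a small problem.} Reject if some unknown has more than $|A|$
non-plain threads, since it has at most $|A|$ non-plain slots. Let $D$ consist of
the atoms in non-plain threads and the atoms among the readings $\rd_u(o,b)$ of
(M1). Then $D\subseteq\fa(u)$ and $|D|\leq N^{O(1)}$. We claim that $u$ is an
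instance if and only if some injection $h:D\to A$ satisfies:
\begin{itemize}
\item[(i)] $h(\rd_u(o,b))=\rd_p(o,a)$ for all $o,a,b$ as in (M1);
\item[(ii)] for each $X$, every thread of $X$ whose atoms all lie in $D$ is mapped
by $h$ to a slot of $X$.
\end{itemize}
If $\pi$ satisfies (M1) and (M2), then $\pi^{-1}$ maps $D$ into the anchors, and
its restriction is such an $h$. Given $h$, choose $\pi$ with $\pi(h(y))=y$ for
$y\in D$, sending $A\setminus h(D)$ outside $\fa(u)$. A thread not covered by~(ii)
is $(y,\dots,y)$ with $y\in\fa(u)\setminus D$. Then $\pi^{-1}(y)\notin A$, so the
thread is the image of a slot. The claim follows by Lemma~\ref{lem.crit}.
Conditions (i) and (ii) have size $N^{O(1)}$, and one more linear pass extracts
them.

\emph{Solving the small problem.} Join two atoms of $D$ if they occur in a common
twisted thread, and consider the connected components. Conditions that involve no
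atom of $D$ are checked outright. Each remaining condition in~(i) prescribes one
value of $h$. A pinned thread has at most one candidate slot, since different
slots differ in every coordinate. So it either causes rejection or prescribes the
value of $h$ at each of its atoms. A plain thread restricts one value, and a
twisted thread lies within one component. Thus only injectivity links different
components.

An atom that forms a component by itself is in no twisted thread, so its value is
prescribed. Check that these values are distinct and meet their conditions. On any
larger component, $h$ maps twisted threads to twisted slots, so it takes values in
the set $V$ of the $k$ atoms of twisted slots. Its value at one atom determines the
slot of every thread through that atom, and hence, by connectedness, its values on
the whole component. We can therefore list in polynomial time the at most $k$
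injective solutions on each such component. Discard those that use a value taken by
a singleton component.

Number the larger components $1,\dots,q$. Put $\mathcal U_0=\{\varnothing\}$ and
\[
\mathcal U_j=\{\,U\cup I\mid U\in\mathcal U_{j-1},\
I\text{ is the image of a listed solution on component }j,\
U\cap I=\varnothing\,\}.
\]
Then $h$ exists exactly when $\mathcal U_q$ is non-empty. Each $\mathcal U_j$
consists of subsets of $V$, so this computation, with pointers to recover $h$,
takes time $2^kN^{O(1)}$.

Finally build $\pi$ as above and $\theta$ as in Lemma~\ref{lem.crit}. On a plain
thread $\gamma(y)=\rho_1^{-1}\pi^{-1}(y)$, and there are only $N^{O(1)}$ other
threads, so this takes time $O(n)+N^{O(1)}$.
\end{proof}

The twist is $0$ if the pattern is closed, by Proposition~\ref{prop.anchors}. It is
also $0$ if no unknown is repeated, or if all permutations in the pattern are $\id$,
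because a slot consisting of atoms is then plain. A non-plain slot of
$\nabla\vdash l$ extends to one of $\nabla\vdash(l,r)$, so the twist of a left-hand
side is at most the number of anchors of its rule.

Call $\R$ \textbf{convergent} if, in every ambient context, its steps form a
terminating and confluent relation on $\aeq$-classes.

\begin{corr}\label{cor.dec}
If $\T$ has a finite convergent presentation $\R$, closed or not, then
$\Delta\vdash_\T s=t$ is decided by normalising $s$ and $t$ with anchored steps and
comparing the results by $\aeq$. For fixed $\R$, trying the rules at a subterm and
building a reduct takes time linear in the size of that subterm.
\end{corr}
\begin{proof}
Correctness follows from Theorem~\ref{thm.anchored} and convergence. Being an
instance is invariant under $\aeq$ and permutations. So a term has a step exactly
when one of its own subterms is an instance of some left-hand side
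$\nabla\vdash l$. Theorem~\ref{thm.match} finds $\pi$ and $\theta$, and we replace
the subterm by $\pi\cdot(r\theta)$.
\end{proof}

Decidability alone can also be obtained from \cite[Theorem~4.4]{FG10} and
\cite{Che10}; the point of the corollary is the cost. We now show that the
exponential in Theorem~\ref{thm.match} is inherent in the equality problem.
NP-hardness of equivariant matching is due to Cheney~\cite{Che04}, and we give a
reduction that keeps track of the twist. We use the following consequence of the
Exponential Time Hypothesis (ETH): satisfiability of 3-CNF formulas with $m$
clauses cannot be decided in time $2^{o(m)}$~\cite{IPZ01}.

\begin{prop}\label{prop.eth}
Assume ETH. No algorithm, given a convergent presentation of $\T$ with one rule
and ground terms $s,t$, decides $\vdash_\T s=t$ in time $2^{o(k)}L^{O(1)}$, where
$k$ is the twist of the left-hand side and $L$ is the input size.
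\end{prop}
\begin{proof}
Take a formula with $m$ clauses of three literals each. For each occurrence of a
literal take two atoms $e,e'$. We form groups of tuples of atoms. The group of a
clause consists of its three pairs $(e,e')$. The group of a variable with $d-1\geq1$
occurrences consists of two $d$-tuples. One lists the atoms $e$ of its positive
occurrences and the other those of its negative occurrences, and both are padded
with atoms used nowhere else. The set $A$ of all these atoms has size $O(m)$.

The formula is satisfiable exactly when we can choose pairwise disjoint tuples, one
from each group. Indeed, the choice for a variable says which of its occurrences
are false, and the choice for a clause names an occurrence that is not false.

Let a group $G$ have the tuples $(z_{j,1},\dots,z_{j,d})$, indexed by $j$. Their
entries are all distinct. Take an unknown $X_G$ and the $d$ terms
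$\rho_i\cdot X_G$, where $\rho_1=\id$ and $\rho_i=\prod_j(z_{j,1}\ z_{j,i})$ for
$i>1$. Let $\nabla$ contain $a\#X_G$ for every $a\in A$ other than the $z_{j,1}$.
Join the terms of all groups with a binary term-former $\tf g$, and apply a unary
$\tf f$ to obtain $l$. The non-plain slots of $X_G$ are exactly the tuples of $G$,
so $k=|A|=O(m)$. The rule is $\nabla\vdash l\to\tf{ok}$, with $\tf{ok}$ a constant.

Let $s$ be $l$ with its leaves replaced by pairwise distinct atoms. It fits $l$,
and each $X_G$ has one thread, which is twisted. By Lemma~\ref{lem.crit}, $s$ is an
instance exactly when a disjoint choice exists. If it is not an instance then no
step starts or ends at $s$. Hence $\vdash_\T s=\tf{ok}$ exactly when the formula is
satisfiable, and the input has size $m^{O(1)}$.

It remains to check convergence. Each step decreases the number of symbols $\tf f$.
Steps at one node have the same result, and steps at disjoint nodes commute. A redex
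strictly inside another lies in a permuted copy of some $\theta(X_G)$. Contracting
it in every copy creates no free atoms, and so restores the outer redex, which
rewrites to $\tf{ok}$. Newman's lemma gives confluence.
\end{proof}

\section{Closed rewriting and arbitrary theories}
\label{sec.closed}

In Section~\ref{sec.anchored} we kept the rules and extended the notion of
rewriting. We now keep closed rewriting and change the rules.

\subsection{Translating a theory into closed rules}

A rule becomes closed if we abstract all its atoms on both sides. The difficulty is
that these atoms may also occur, or be bound, in the term around a redex. We
therefore bring the surrounding term under the abstractions too, storing it as a
stack in the manner of Huet's zipper~\cite{Hue97}. The binder $\nu$ below obeys two
familiar laws of name restriction. It is an ordinary term-former, whereas
\cite{FG05} adds name generation to the rewriting formalism.

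\begin{defn}
Extend $\Sigma$ by a unary $\nu$, binary $\st$ and $\tf{ab}$, and an $n$-ary
$\tf f_i$ for each $n$-ary $\tf f\in\Sigma$ and $1\leq i\leq n$. Write $\nu a.t$ for
$\nu([a]t)$, and $\nu B.t$ for the iterated binder over a list $B$. The rewrite
theory $\R^\nu$ consists of the rules
\[
\begin{array}{lrl}
(\mathit{sw}) & \vdash & \nu a.\nu b.X\to\nu b.\nu a.X\\
(\mathit{gc}) & a\#P,\ a\#X\vdash & \nu a.(P\st X)\to P\st X\\
(\tf f_i) & \vdash & P\st\tf f(X_1,\dots,X_n)\to
  \tf f_i(P,X_1,\dots,X_{i-1},X_{i+1},\dots,X_n)\st X_i\\
(\tf{ab}) & a\#P\vdash & P\st[a]X\to\nu a.(\tf{ab}(P,a)\st X)\\
(R^\nu) & \nabla\vdash & \nu A_R.(P\st l)\to\nu A_R.(P\st r).
\end{array}
\]
There is one rule $R^\nu$ for each $R=(\nabla\vdash l\to r)$ in $\R$, where $A_R$
lists $\atms(R)$ and $P\notin\unkn(R)$.
\end{defn}

In these rules no atom leaf is free, and every slot at an atom of the rule consists
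of nodes. So $\R^\nu$ is closed, by Proposition~\ref{prop.anchors}. It is finite if
$\Sigma$ and $\R$ are.

\begin{thrm}[Soundness and completeness of closed rewriting]\label{thm.wrap}
Let $\R$ present an arbitrary theory $\T$ over $\Sigma$, and let $s,t$ be
$\Sigma$-terms. Let $A$ list $\atms(\Delta,s,t)$, take $Z\notin\unkn(\Delta,s,t)$,
and put $W[-]=\nu A.(Z\st-)$. Then
\[
\Delta\vdash_\T s=t\quad\text{if and only if}\quad
\Omega(\Delta,s,t)\vdash_{\R^\nu}W[s]\conv_c W[t].
\]
\end{thrm}
\begin{proof}
Work in $\Omega=\Omega(\Delta,s,t)$, where $\fa(s,t)\subseteq A=\fa(Z)$. By
Theorem~\ref{thm.anchored} all steps by $\R^\nu$ are closed.

\emph{Completeness.} Let $w$ be a $\Sigma$-term. By $(\mathit{sw})$ and
$(\mathit{gc})$, the terms $\nu B.(Z\st w)$, where $B$ lists any finite superset of
$A\cup\fa(w)$ in any order, are all convertible. So it suffices to simulate a step
from $C[u]$ to $C[v]$, with $(u,v)$ a $\pi$-instance of $R\in\R$, for one
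$B\supseteq A\cup\fa(C[u],C[v])$.

Take the binders $B'$ above the hole of $C$ to be distinct and outside $B$. Follow
the path to the hole with the rules $(\tf f_i)$ and $(\tf{ab})$. The freshness
condition of $(\tf{ab})$ holds each time, because the atoms free to the left of
$\st$ lie in $B$ or among the binders already passed. This rewrites
$\nu B.(Z\st C[u])$ and $\nu B.(Z\st C[v])$ to
\[
\nu B.\nu B'.(S\st u)\quad\text{and}\quad\nu B.\nu B'.(S\st v),
\]
with the same $S$, and $\fa(S,u,v)\subseteq B\cup B'$. In both terms, use
$(\mathit{gc})$ backwards to bind the atoms of $\pi(A_R)$ outside $B\cup B'$. Then
use $(\mathit{sw})$ to make the list $\pi(A_R)$ innermost. The results are related
by a $\pi$-instance of $R^\nu$, with $P$ mapped to $\pi^{-1}\cdot S$.

\emph{Soundness.} For a term $w$ of the extended signature, let $Ew$ be the
$\Sigma$-term obtained by replacing every maximal subterm headed by a new
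term-former with $\bullet$. The map $E$ respects $\aeq$, commutes with permutations
up to $\aeq$, and creates no free atoms. Define \emph{stacks} $S$ and their
positions $C_S$ inductively:
\[
\begin{array}{ll}
S\equiv\kappa\cdot Z, & C_S=-\,;\\
S\equiv\tf{ab}(S',a), & C_S=C_{S'}[\,[a]{-}\,];\\
S\equiv\tf f_i(S',w_1,\dots,w_{n-1}), &
C_S=C_{S'}[\tf f(Ew_1,\dots,Ew_{i-1},-,Ew_i,\dots,Ew_{n-1})].
\end{array}
\]
Call a term \emph{good} if it is $\nu B.(S\st w)$ for a possibly empty list $B$,
where $S$ is a stack built on $\kappa\cdot Z$ and
\[
\Omega\vdash_\R C_S[Ew]\conv\kappa\cdot s.
\]
This condition on the body $S\st w$ is invariant under permutations. It is also
invariant under $\aeq$, since the $\aeq$-class of $\kappa\cdot Z$ determines
$\kappa$ on $A\supseteq\fa(s)$. Renaming $B$ only permutes the body, so goodness is
invariant under $\aeq$.

We show that steps by $\R^\nu$, in either direction, preserve goodness. Both sides
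of every rule are headed by $\nu$ or $\st$. A step inside $w$, or inside a term
$w_j$ stored in $S$, is therefore erased by $E$. Any other step takes place at a
leading $\nu$ or at the main $\st$, and there are three cases.
\begin{itemize}
\item The two sides of an instance of $(\mathit{sw})$ or $(\mathit{gc})$ have, up
to renaming binders, the same body.
\item For $(\tf f_i)$ and $(\tf{ab})$, one side has a stack to the left of $\st$
exactly when the other does. Both $\kappa\cdot Z$ and $C_S[Ew]$ are unchanged.
\item For $R^\nu$, the bodies are $S\st\pi\cdot(l\theta)$ and
$S\st\pi\cdot(r\theta)$. Since $l$ and $r$ are $\Sigma$-terms, $E$ maps the two
right-hand components to the instance of $R$ given by $\pi$ and
$X\mapsto E(\theta(X))$. So $C_S[Ew]$ changes by one step of $R$.
\end{itemize}
The term $W[s]$ is good. Hence so is $W[t]$, which says that
$\Omega\vdash_\R t\conv s$.
\end{proof}

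\subsection{The theories that have closed presentations}

We now determine when the wrapper can be omitted. Informally, closed rules cannot
tell a free atom from an unknown. Nor can they relate two copies of an unknown
whose free atoms are arranged differently. The next definition forgets exactly this
information.

\begin{defn}
Let $R=(\nabla\vdash l=r)$, $A=\atms(R)$ and $\Omega=\Omega(\nabla,l,r)$. The
\textbf{type} of a leaf $\rho\cdot X$ in $(l,r)$ is the restriction $q$ of $\rho$ to
those $c\in\Omega_X$ for which $\rho(c)$ is not abstracted above the leaf. Replace
each such leaf by $\rho\cdot X_q$, and each free atom leaf $a$ by $Y_a$, where the
$X_q$ and $Y_a$ are distinct new unknowns. Call the result $(\bar l,\bar r)$. For
the new unknowns that occur, extend $\nabla$ to $\bar\nabla$ by the assumptions
\[
c\#Y_a\quad(c\in A),\qquad
c\#X_q\quad\bigl(c\in(A\setminus\Omega_X)\cup\dom(q)\bigr).
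\]
The \textbf{closure} of $R$ is $\bar R=(\bar\nabla\vdash\bar l=\bar r)$, and
$\bar\T=\{\bar R\mid R\in\T\}$.
\end{defn}

\begin{lemm}\label{lem.closure}
\begin{enumerate}
\item $\bar R$ is closed, and $R$ is derivable from $\bar R$.
\item Every closed theory that derives $R$ also derives $\bar R$.
\end{enumerate}
\end{lemm}
\begin{proof}
Note that $\atms(\bar R)=A$.

(1) No atom leaf of $\bar R$ is free, and its slots at atoms of $A$ consist of
nodes. So it has no anchors, and is closed. Let $\tau$ swap $A$ with new atoms. We
check that $(l,r)$ is a $\tau$-instance of $\bar R$ in $\Omega$. It fits
$(\bar l,\bar r)$, and (M1) holds because the two have the same binders. The thread
of $Y_a$ is $(a,\dots,a)$. The threads of $X_q$ are indexed by $c\in\Omega_X$, and
for $c\in\dom(q)$ the thread is $(q(c),\dots,q(c))$. All these plain threads have
their atom in $A$, so they are images under $\tau$ of slots at atoms outside $A$.
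For $c\notin\dom(q)$ the thread is the slot at $c$, which consists of nodes and is
fixed by $\tau$. Now apply Lemma~\ref{lem.crit}.

(2) Let $\bar\Omega=\Omega(\bar\nabla,\bar l,\bar r)$. For the new unknowns of
$\bar R$ we have $\bar\Omega_{Y_a}=\varnothing$ and
$\bar\Omega_{X_q}=\Omega_X\setminus\dom(q)$. We define a map $\Phi$ from terms in
$\Omega$ to terms in $\bar\Omega$. First rename all binders to lie outside $A$. Then
replace each atom leaf $a\in A$ by $Y_a$. Replace each leaf $\rho\cdot X$ by
$\rho\cdot X_q$, where $q$ is the restriction of $\rho$ to
$\{c\in\Omega_X\mid\rho(c)\in A\}$; in displayed form this deletes the entries that
lie in $A$ and records them in $q$. If the required $Y_a$ or $X_q$ does not occur in
$\bar R$, use $\bullet$ for that leaf instead.

By Definition~\ref{def.alpha}, $\Phi$ is well defined on $\aeq$-classes, and
$\Phi l\aeq\bar l$ and $\Phi r\aeq\bar r$. Inspecting the leaves also gives
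\begin{equation}\label{eq.phi}
\fa(\Phi w)\subseteq\fa(w),\qquad
\Phi(\kappa\cdot w)\aeq\kappa\cdot\Phi w
\quad\text{if $\kappa$ fixes $A$ pointwise.}
\end{equation}
Consider a step from $C[u]$ to $C[v]$ by a closed rule
$R'=(\nabla'\vdash l'\to r')$, with the binders of $C$ outside $A$. Since $R'$ has
no anchors, Lemma~\ref{lem.fresh} makes $(u,v)$ a $\pi$-instance with
$\pi(\atms(R'))\cap A=\varnothing$. By~\eqref{eq.rename},
$(u,v)\aeq(l',r')^\pi\sigma$, where $\pi(a)\notin\fa(\sigma(X))$ for
$a\#X\in\nabla'$. The term $(l',r')^\pi$ mentions no atom of $A$.
So~\eqref{eq.phi} gives $(\Phi u,\Phi v)\aeq(l',r')^\pi\sigma'$ for
$\sigma'(X)\equiv\Phi(\sigma(X))$, and $\sigma'$ meets the same freshness
conditions. Thus there is a step by $R'$ from $\Phi(C[u])$ to $\Phi(C[v])$. It
follows that $\Phi$ maps a conversion from $l$ to $r$ to one from $\bar l$ to
$\bar r$.
\end{proof}

\begin{thrm}[Closed presentations]\label{thm.char}
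For any theory $\T$ over $\Sigma$ the following are equivalent.
\begin{enumerate}
\item $\T$ derives the closure of each of its axioms.
\item $\T$ and the closed theory $\bar\T$ derive the same equalities.
\item There is a closed rewrite theory $\Q$, finite or infinite, over a signature
containing $\Sigma$, such that for all $\Delta$ and all $\Sigma$-terms $s,t$,
\[
\Delta\vdash_\T s=t\quad\text{if and only if}\quad
\Omega(\Delta,s,t)\vdash_\Q s\conv_c t.
\]
\end{enumerate}
These conditions are decidable given a finite convergent presentation of $\T$.
\end{thrm}
\begin{proof}
Assume (1). By Lemma~\ref{lem.closure}(1), each of $\T$ and $\bar\T$ derives the
axioms of the other. By Lemma~\ref{lem.inst}, a step in either is a conversion in
the other, which gives (2). Given (2), orient $\bar\T$ and apply
Theorem~\ref{thm.anchored} to obtain (3). Assume (3) and let $R\in\T$. Then $\Q$,
read as a set of axioms, derives $R$, and hence $\bar R$ by
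Lemma~\ref{lem.closure}(2). The steps used are closed, by
Theorem~\ref{thm.anchored}, and $\bar R$ is over $\Sigma$. So $\T$ derives $\bar R$,
which is (1). Finally, closures are computable, so Corollary~\ref{cor.dec}
decides~(1).
\end{proof}

\begin{xmpl}
The closure of $(\beta_{\id})$ is
\[
a\#Y,\ a\#X_1\vdash\tf{app}(\tf{lam}([a]X_0),Y)=X_1.
\]
Here $X_1$ does not occur on the left, so this axiom equates all terms. Thus a
theory that derives $(\beta_{\id})$ and does not equate all terms has no closed
presentation, even with auxiliary term-formers and infinitely many rules.
Theorems~\ref{thm.anchored} and~\ref{thm.wrap} apply to it nonetheless, and
$(\beta_{\id})$ has twist $0$.
\end{xmpl}

\section{Conclusions}
\label{sec.concl}

Closed axioms are needed neither for completeness of rewriting nor, once the rules
are fixed, for linear-time matching. When the rules are part of the input, the cost
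of matching is governed by the twist. Closed rewriting itself reaches every theory
by way of a wrapper, and without one it reaches exactly the theories that derive the
closures of their axioms.

The two approaches serve different purposes. The translation $\R^\nu$ reduces any
equality question to one about closed rules, but it does not terminate, because of
$(\mathit{sw})$. Anchored rewriting keeps the original steps, and so keeps
termination and confluence. Our time bounds concern single steps and say nothing
about the length of a normalisation. A natural next question is whether critical
pairs of non-closed rules, which call for unification in place of matching, can also
be computed at a cost controlled by their anchors.

\begin{thebibliography}{99}

\bibitem{AK16} T.~Aoto and K.~Kikuchi.
A rule-based procedure for equivariant nominal unification.
\emph{Workshop on Higher-Order Rewriting}, 2016.

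\bibitem{Bak96} B.~S.~Baker.
Parameterized pattern matching: algorithms and applications.
\emph{J. Comput. Syst. Sci.} 52(1), 1996.

\bibitem{CF10} C.~Calv\`es and M.~Fern\'andez.
Matching and alpha-equivalence check for nominal terms.
\emph{J. Comput. Syst. Sci.} 76(5), 2010.

\bibitem{Che04} J.~Cheney.
The complexity of equivariant unification. \emph{ICALP}, 2004.

\bibitem{Che10} J.~Cheney.
Equivariant unification. \emph{J. Autom. Reasoning} 45(3), 2010.

\bibitem{DF15} J.~Dom\'inguez and M.~Fern\'andez.
From nominal to higher-order rewriting and back again.
\emph{Log. Methods Comput. Sci.} 11(4:9), 2015.

\bibitem{DGM10} G.~Dowek, M.~J.~Gabbay and D.~P.~Mulligan.
Permissive nominal terms and their unification.
\emph{Logic J. IGPL} 18(6), 2010.

\bibitem{FG05} M.~Fern\'andez and M.~J.~Gabbay.
Nominal rewriting with name generation: abstraction vs.\ locality.
\emph{PPDP}, 2005.

\bibitem{FG07} M.~Fern\'andez and M.~J.~Gabbay.
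Nominal rewriting. \emph{Inf. Comput.} 205(6), 2007.

\bibitem{FG10} M.~Fern\'andez and M.~J.~Gabbay.
Closed nominal rewriting and efficiently computable nominal algebra equality.
\emph{LFMTP}, EPTCS 34, 2010. arXiv:1009.2791.

\bibitem{FNS25} M.~Fern\'andez, D.~Nantes-Sobrinho and D.~Santaguida.
Nominal equational narrowing: rewriting for unification in languages with binders.
arXiv:2505.14895, 2025.

\bibitem{FH11} M.~Fiore and C.-K.~Hur.
On the mathematical synthesis of equational logics.
\emph{Log. Methods Comput. Sci.} 7(3), 2011.

\bibitem{GM09} M.~J.~Gabbay and A.~Mathijssen.
Nominal (universal) algebra: equational logic with names and binding.
\emph{J. Log. Comput.} 19(6), 2009.

\bibitem{GM10} M.~J.~Gabbay and A.~Mathijssen.
A nominal axiomatization of the lambda calculus.
\emph{J. Log. Comput.} 20(2), 2010.

\bibitem{Hue97} G.~Huet.
The zipper. \emph{J. Funct. Program.} 7(5), 1997.

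\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J. Comput. Syst. Sci.} 63(4), 2001.

\bibitem{LV12} J.~Levy and M.~Villaret.
Nominal unification from a higher-order perspective.
\emph{ACM Trans. Comput. Log.} 13(2), 2012.

\bibitem{UPG04} C.~Urban, A.~M.~Pitts and M.~J.~Gabbay.
Nominal unification. \emph{Theor. Comput. Sci.} 323, 2004.

\end{thebibliography}
\end{document}
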